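\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inter}{int}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
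\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Self-Preconditioned Mean-Field Langevin Dynamics for Squared Norms:\\ Acceleration from a Reverse Cram\'er--Rao Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\pi\propto e^{-\|q\|_K^2/2}$, where $K\subset\R^d$ is a convex body with centroid at the origin, and let $J$ be the Fisher information matrix of $\pi$. We prove the reverse Cram\'er--Rao inequality
\[
\Cov(\pi)\preceq d\,J^{-1},
\]
with equality for simplices. For symmetric $K$ with $C^2$ boundary, we then study continuous-time underdamped Langevin dynamics that learns its mass matrix, epoch by epoch, from the expected outer products of its own gradients. From any initial law $\rho_0$ with finite moments and finite KL divergence, the law $\rho_k$ after $k$ epochs of length $O(\sqrt d)$ satisfies
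\[
\KL(\rho_k\|\pi)\le (3/5)^{k-k_0}\big(\KL(\rho_0\|\pi)+d\big),
\]
where $k_0$ is logarithmic in the size of the initial mass matrix. No strong convexity or smoothness constant enters. The proof changes the payoff in the Fenchel game of Borkowski and N\"usken, so that the regret bound also controls the learned matrix. It uses a logarithmic Brunn--Minkowski inequality for non-symmetric bodies, proved here, and the logarithmic Sobolev inequality for subgaussian log-concave measures from a recent preprint of OpenAI.
\end{abstract}

\section{Introduction}

Given a convex potential $V$ and a mass matrix $M\succ0$, consider underdamped Langevin dynamics with Nesterov's friction,
\begin{subequations}\label{eq:UL}
\begin{align}
\dd Q_t&=P_t\dd t,\\
\dd P_t&=-M^{-1}\nabla V(Q_t)\dd t-\frac3tP_t\dd t+\sqrt{\frac6t}\,M^{-1/2}\dd W_t,\qquad t\in[\tau,T],
\end{align}
\end{subequations}
where $\tau>0$ and $P_\tau\sim\cN(0,M^{-1})$ is independent of $Q_\tau$. The target is $\pi=Z^{-1}e^{-V}\dd q$. Borkowski and N\"usken \cite{BN} read \eqref{eq:UL} as a pair of no-regret strategies. Under regularity assumptions, and after a linear change of variables, they obtain
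\begin{equation}\label{eq:BN}
T^2\KL(\Law(Q_T)\|\pi)\le\tau^2\KL(\Law(Q_\tau)\|\pi)+2\cW_M^2(\Law(Q_\tau),\pi),
\end{equation}
where $\cW_M$ is the Wasserstein-2 distance for the norm $\langle x,Mx\rangle^{1/2}$. The quality of this bound depends on how well $M$ fits the target. An online learner facing the same difficulty builds $M$ from the gradients it has seen. We ask whether the sampler can do so too.

We study the potentials
\begin{equation}\label{eq:V}
V(q)=\tfrac12\|q\|_K^2,\qquad \|q\|_K=\inf\{s>0:q\in sK\},
\end{equation}
where $K$ is a convex body with $0\in\inter K$. They need not be strongly convex. Sampling from $\pi$ is equivalent to uniform sampling from $K$, since the two laws differ only in the distribution of the radius $\|q\|_K$.

The dynamics runs in epochs. Fix a law $\rho_0$ and a matrix $M_0\succ0$. In epoch $k\ge1$, we solve \eqref{eq:UL} with $M=M_k$, $Q_\tau\sim\rho_{k-1}$ and a fresh velocity, and record
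\begin{equation}\label{eq:epoch}
\rho_k=\Law(Q_T),\qquad
J_k=\frac{2}{T^2-\tau^2}\int_\tau^T\E\left[\frac{\nabla V(Q_t)\otimes\nabla V(Q_t)}{1+2V(Q_t)/d}\right]t\dd t .
\end{equation}
The denominator clips very large gradients, and its mean at equilibrium is $2$. The mass matrix is a moving average of the $J_k$, updated either explicitly (with $J_0=0$) or implicitly:
\begin{subequations}\label{eq:rules}
\begin{align}
M_k&=\tfrac12(M_{k-1}+J_{k-1}),\label{eq:explicit}\\
M_k&=\tfrac12(M_{k-1}+J_k).\label{eq:implicit}
\end{align}
\end{subequations}
Both rules commute with linear changes of coordinates. They are mean-field rules, because $J_k$ is an expectation. Our first result shows that they remove the conditioning of $K$ from the rate.

\begin{theorem}[Accelerated convergence without a condition number]\label{thm:main}
There is a universal constant $L$ such that the following holds with $T=L\sqrt d$ and $\tau=T/8$. Let $K=-K$ have $C^2$ boundary, let $V$ be given by \eqref{eq:V}, and let $\rho_0$ have finite moments of all orders and $\KL(\rho_0\|\pi)<\infty$. Put $k_0=\lceil\log_2(1+\max_{x\in K}\langle x,M_0x\rangle)\rceil$.
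\begin{enumerate}
\item[i)] The implicit equation \eqref{eq:implicit} has a solution in every epoch.
\item[ii)] Every sequence generated by \eqref{eq:explicit}, and every sequence generated by \eqref{eq:implicit}, satisfies
\begin{equation}\label{eq:main}
\KL(\rho_k\|\pi)\le(3/5)^{k-k_0}\big(\KL(\rho_0\|\pi)+d\big),\qquad k\ge0 .
\end{equation}
\item[iii)] Under \eqref{eq:implicit}, the total impulse in epoch $k$ satisfies
\begin{equation}\label{eq:impulse}
\int_\tau^T\E\big|M_k^{-1/2}\nabla V(Q_t)\big|\dd t\le3L\sqrt{d\big(d+\KL(\rho_{k-1}\|\pi)\big)} .
\end{equation}
\end{enumerate}
\end{theorem}

Multiplying $M$ by a constant only rescales time in \eqref{eq:UL}, so a rate has no meaning without a normalisation. Part iii) provides one: the impulse is invariant under this rescaling, and it is $O(d)$ per epoch once the KL divergence is $O(d)$.

The reason behind Theorem \ref{thm:main} is a static inequality. The Cram\'er--Rao inequality bounds the covariance from below by the inverse of the Fisher information matrix $J=\E_\pi[\nabla V\otimes\nabla V]$. Using $J$ as a mass matrix requires the opposite bound: a direction with large gradients must not be long.

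\begin{theorem}[Reverse Cram\'er--Rao inequality]\label{thm:CR}
Let $K\subset\R^d$ be a convex body with centroid at the origin, and let $V$ be given by \eqref{eq:V}.
\begin{enumerate}
\item[i)] We have
\begin{equation}\label{eq:CR}
J^{-1}\preceq\Cov(\pi)\preceq d\,J^{-1}.
\end{equation}
The upper bound is an equality when $K$ is a simplex.
\item[ii)] If $K=-K$, then $\pi$ satisfies a logarithmic Sobolev inequality with constant $Cd$ in coordinates in which $J=I_d$. In the same coordinates, the uniform law on $K$ satisfies one with constant $C$. Here $C$ is universal.
\end{enumerate}
\end{theorem}

The lower bound in \eqref{eq:CR} is classical, see \cite{LYZ}. The best upper bound that we knew before has $d(d+2)$ in place of $d$. It follows from the fact that $K$ contains its covariance ellipsoid.

\begin{remark}[Scope]\label{rem:scope}
Theorem \ref{thm:main} concerns continuous time and exact expectations. We do not prove a bound on oracle queries, and we do not analyse the cost of estimating $J_k$ or of solving \eqref{eq:implicit}. Theorem \ref{thm:main} ii) and Theorem \ref{thm:CR} ii) use the main result of the preprint \cite{OAlsi}, quoted as Theorem \ref{thm:lsi} below. Theorem \ref{thm:CR} i) does not.
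\end{remark}

\textbf{Outline.} Section \ref{sec:opt} compares the results with other choices of mass matrix, Section \ref{sec:heur} explains the proof, and Section \ref{sec:related} covers earlier work. Section \ref{sec:prelim} collects the facts that we quote. Section \ref{sec:geom} constructs the competitors and proves Theorem \ref{thm:CR} i). Section \ref{sec:game} analyses the game and completes both proofs. Three auxiliary lemmas are proved in the Appendix.

\medskip
\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $A:B=\Tr(A^TB)$ and $\Ent(\rho)=\int\rho\ln\rho$. A measure and its density share a symbol. The support function of $K$ is $h_K(y)=\max_{x\in K}\langle x,y\rangle$, and $V^*$ is the Fenchel conjugate of $V$. A probability measure $\mu$ satisfies a logarithmic Sobolev inequality (LSI) with constant $c$ if $\int f^2\ln f^2\dd\mu\le2c\int|\nabla f|^2\dd\mu$ for all $f\in C_c^\infty$ with $\int f^2\dd\mu=1$.

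\subsection{Connection to preconditioning}\label{sec:opt}

Theorem \ref{thm:main} needs neither a rounded body nor a warm start.

\begin{corollary}\label{cor:cold}
In the setting of Theorem \ref{thm:main}, suppose that $B(0,r)\subset K\subset B(0,R)$, and take $\rho_0=\cN(0,r^2I_d)$ and $M_0=r^{-2}I_d$. For $\varepsilon\in(0,1)$, we have $\KL(\rho_k\|\pi)\le\varepsilon$ after $k=O(\ln(2dR/(r\varepsilon)))$ epochs.
\end{corollary}

The time scale $\sqrt d$ cannot be improved for the mass matrix $J$. For the cube, $J=I_d$ and $\Cov(\pi)=\frac{d+2}{3}I_d$, and smooth bodies close to the cube have nearly the same matrices. Start from $\pi$ conditioned on $q_1>0$. The path law is at most twice the stationary one, so the mean of the first coordinate moves at speed $O(1)$, whatever the friction. It has to travel a distance of order $\sqrt d$.

The usual choice $M=\Cov(\pi)^{-1}$ can be much worse than $M=J$. To compare them, consider the product of the LSI constant and $\E_\pi|\nabla V|^2$, in coordinates where $M=I_d$. This product does not depend on the scale of $M$. For $M=J$ and symmetric $K$, it is $O(d^2)$ by Theorem \ref{thm:CR}. Now take $M=\Cov(\pi)^{-1}$ and let $K$ be the product of the unit balls of $\ell_1^{d/2}$ and $\ell_\infty^{d/2}$. The second factor gives $\Tr(J\Cov(\pi))\ge d^2/6$. The first coordinate has variance of order $1/d$ and tail $e^{-(1+o(1))s^2/2}$, which forces an LSI constant of order at least $d$. The product is then of order at least $d^3$.

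\subsection{Heuristics for changing the payoff of the Fenchel game}\label{sec:heur}

In \cite{BN}, one player responds to the position with $Y_t=\nabla V(Q_t)$. The other runs noisy online gradient descent and is compared with a competitor $R\sim\pi$. Convexity enters through the Fenchel--Young inequality $\langle Y,R\rangle\le V(R)+V^*(Y)$.

\paragraph{A surplus in the regret bound.}
The regret bound for the second player does not depend on the law of the competitor being $\pi$. We may therefore take $R\sim\widetilde Z^{-1}e^{-\widetilde V}$ for a larger potential $\widetilde V\ge V$, and apply the Fenchel--Young inequality to $\widetilde V$. This costs $\ln(Z/\widetilde Z)$ and earns the surplus $V^*(Y_t)-\widetilde V^*(Y_t)\ge0$.

\paragraph{One competitor for each direction.}
For symmetric $K$ and $x\in\inter K$, choose $\widetilde V=\frac12\|\cdot\|_{K_x}^2$, where
\begin{equation}\label{eq:Kx}
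K_x=\big\{z:\langle y,z\rangle^2+\langle y,x\rangle^2\le h_K(y)^2\ \text{for all }y\in\R^d\big\}.
\end{equation}
The surplus is then at least $\frac12\langle Y_t,x\rangle^2$, which dominates the quadratic form accumulated in \eqref{eq:epoch}. It plays the role of the quadratic term that exp-concavity provides for the online Newton method \cite{HAK}. The cost is $\ln(\vol K/\vol K_x)$. Our geometric input is that this cost is at most $I_K(x)$, the smallest KL divergence from the uniform law on $K$ among laws with mean $x$.

\paragraph{Proof roadmap.}
We first prove the volume bound. Since $K_x$ is the logarithmic mean of $K-x$ and $K+x$, this needs a logarithmic Brunn--Minkowski inequality for bodies that are not symmetric about the origin. The regret bound then gives $\langle x,J_kx\rangle\le3I_K(x)$ up to an additive defect, even far from equilibrium. Finally, a mass matrix with a small defect satisfies a transport inequality with a small defect. This makes both the KL divergence and the defect contract in the next epoch.

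\subsection{Related work}\label{sec:related}

\paragraph{Accelerated entropy decay.}
Lu \cite{Lu} introduced the Wasserstein corrector and proved entropy decay at the square root of the LSI rate for convex potentials. Related results cover hypercontractivity \cite{LiLu}, displacement-convex free energies \cite{Mon} and randomised Hamiltonian Monte Carlo \cite{MW,MSWW}. Proposition \ref{prop:regret} uses the Lyapunov function and the weights of \cite{BN}, and the second-variation argument of \cite{Lu,BN}. What we add there is the change of payoff, together with a mollification that avoids assumptions on the regularity of the solution. These works keep the mass matrix fixed.

\paragraph{Learning a preconditioner.}
Mean-field Langevin dynamics preconditioned by the covariance of the current law was introduced in \cite{GHLS}, and an affine-invariant particle system in \cite{GNR}. Titsias \cite{Tit} proposed learning the Fisher matrix for the Metropolis-adjusted Langevin algorithm, and Hofgard and Lindsey \cite{HL} estimate mass matrices along a cooling schedule. In the oracle model, Liu, Peng, Stepin and Tang \cite{LPST} use reflected kinetic dynamics to round a convex body with a nearly optimal number of membership queries. Unlike ours, their result is a complete algorithm, and it aims at the covariance matrix. In optimisation, metrics built from gradient outer products are used in \cite{HAK,DHS}.

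\paragraph{Convex geometry.}
The ellipsoid defined by $J$ is the Lutwak--Yang--Zhang ellipsoid $\Gamma_{-2}K$. They proved that it is contained in the Legendre ellipsoid $\Gamma_2K$ \cite{LYZ}. In this language, \eqref{eq:CR} adds $\Gamma_2K\subset\sqrt d\,\Gamma_{-2}K$. The logarithmic Brunn--Minkowski inequality was conjectured for symmetric bodies in \cite{BLYZ}, where it is also observed to fail without symmetry. Its Gaussian relative, the (B)-theorem, is due to \cite{CFM}.

The tensor identity in Lemma \ref{lem:tensor}, and the method by which it yields a variance inequality, are not ours. We recall them from OpenAI's proof of the symmetric conjecture \cite{OAbm}. We cite that preprint from memory, so we give the argument in full and claim no credit for it or for the symmetric case. Our contribution to Section \ref{sec:geom} is to remove symmetry by minimising over linear tilts, and to apply the result to translates of one body.

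\section{Assumptions and preliminaries}\label{sec:prelim}

The following assumption is in force whenever the dynamics appears.

\begin{assumption}\label{ass}
The body $K$ is symmetric with $C^2$ boundary, and $V$ is given by \eqref{eq:V}. The initial position has finite moments of all orders and finite KL divergence from $\pi$.
\end{assumption}

By homogeneity, $\nabla V$ is then globally Lipschitz. Hence \eqref{eq:UL} is well posed, depends continuously on $M$ and preserves finiteness of moments. The Lipschitz constant appears in no estimate. Since $\pi\otimes\cN(0,M^{-1})$ is invariant, data processing gives
\begin{equation}\label{eq:mono}
\KL(\Law(Q_t)\|\pi)\le\KL(\Law(Q_\tau)\|\pi),\qquad t\in[\tau,T].
\end{equation}
In particular, Assumption \ref{ass} passes from one epoch to the next.

\paragraph{Basic facts on convex bodies.}
Let $K$ have centroid $0$, and let $X_K$ be uniform on $K$, with covariance $\Sigma_K$. Define
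\[
\Lambda_K(\theta)=\ln\E e^{\langle\theta,X_K\rangle},\qquad I_K=\Lambda_K^* .
\]
The function $I_K$ is nonnegative, finite exactly on $\inter K$, and equal to $\frac12\langle x,\Sigma_K^{-1}x\rangle+o(|x|^2)$ near $0$. For \eqref{eq:V}, we have $V^*=\frac12h_K^2$ and $Z=c_d\vol K$. If $\chi$ is an independent chi variable with $d+2$ degrees of freedom, then $\chi X_K\sim\pi$.

Let $Y_K$ be the gradient of $\|\cdot\|_K$ at $X_K$. It has the law of $n/h_K(n)$, where the unit normal $n$ follows the normalised cone-volume measure. Thus $h_K(Y_K)=1$ and $\E Y_K=0$. Polar integration gives
\begin{equation}\label{eq:polar}
\Cov(\pi)=(d+2)\Sigma_K,\qquad J=d\,\E[Y_K\otimes Y_K].
\end{equation}
Minkowski's first inequality \cite[Theorem 7.2.1]{Sch} states that, for every convex body $K'$,
\begin{equation}\label{eq:Mink}
(\vol K'/\vol K)^{1/d}\le\E\,h_{K'}(Y_K).
\end{equation}

\paragraph{Functional inequalities.}
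We quote the following result, expressing the subgaussian hypothesis through the Laplace transform.

\begin{theorem}[\cite{OAlsi}]\label{thm:lsi}
There is a universal constant $C_0$ such that every centred log-concave probability density $\mu$ on $\R^d$ with $\int e^{\langle\theta,x\rangle}\dd\mu\le e^{a|\theta|^2}$ for all $\theta$ satisfies an LSI with constant $C_0a$.
\end{theorem}

By the Otto--Villani theorem \cite{OV}, an LSI with constant $c$ implies $\cW_{I_d}^2(\rho,\mu)\le2c\KL(\rho\|\mu)$.

\section{Competitors and the reverse Cram\'er--Rao inequality}\label{sec:geom}

Without symmetry, we replace the logarithm of the volume by the largest differential entropy of a centred law on the body.

\begin{definition}
For convex bodies $K_0,K_1$ containing the origin in their interiors, and $\lambda\in[0,1]$, set
\[
\cH(K_0)=\inf_{\theta\in\R^d}\ln\int_{K_0}e^{\langle\theta,x\rangle}\dd x,\qquad
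[K_0,K_1]_\lambda=\big\{x:\langle y,x\rangle\le h_{K_0}(y)^{1-\lambda}h_{K_1}(y)^\lambda\ \text{for all }y\big\}.
\]
\end{definition}

Clearly $\cH\le\ln\vol$. For $K$ with centroid $0$ and $x\in\inter K$, we have
\begin{equation}\label{eq:translate}
\cH(K-x)=\ln\vol K-I_K(x).
\end{equation}

\begin{theorem}[Logarithmic Brunn--Minkowski inequality without symmetry]\label{thm:BM}
For all such $K_0,K_1$ and $\lambda$,
\[
\cH([K_0,K_1]_\lambda)\ge(1-\lambda)\cH(K_0)+\lambda\cH(K_1).
\]
\end{theorem}

\subsection{A variance inequality}

In this subsection, $\mu=e^{-U}\dd x$ is a centred probability measure, where $U$ is smooth and $H:=\nabla^2U$ satisfies $cI_d\preceq H\preceq c'I_d$ for some $c,c'>0$. Expectations refer to $\mu$.

\begin{proposition}\label{prop:var}
Suppose that $U-\sum_{m=0}^nU_m$ is affine, where the $U_m$ are smooth and convex, with Hessians $H_m$. For real numbers $b_m$, let $G=\sum_mb_m\langle x,\nabla U_m\rangle$. Then
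\[
\inf_{\ell\ \mathrm{affine}}\E(G-\ell)^2\le\sum_mb_m^2\,\E\big[\langle H_mx,x\rangle+\langle x,\nabla U_m\rangle\big].
\]
\end{proposition}

The proof rests on three lemmas. The first recalls the moment coordinates of \cite{CEK,Kla}; see also \cite{Fat}.

\begin{lemma}\label{lem:moment}
There is a smooth convex function $\varphi$ with $0\prec\nabla^2\varphi\preceq c^{-1}I_d$ such that $\nabla\varphi$ is a diffeomorphism of $\R^d$ and pushes $e^{-\varphi(z)}\dd z$ forward to $\mu$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:moment}.
\end{proof}

Write $x=\nabla\varphi(z)$ and $A(x)=\nabla^2\varphi(z)$. We sum over repeated coordinate indices. Let $\partial_i=\partial/\partial x_i$ and $\sD_i=\partial/\partial z_i=A_{ia}\partial_a$. The $\sD_i$ commute, and $\sD_kA_{ij}$ is symmetric in all three indices. The adjoints in $L^2(\mu)$ satisfy
\[
\partial_i^*=\partial_iU-\partial_i,\qquad \sD_i^*g=x_ig-\sD_ig=\partial_a^*(A_{ai}g),\qquad \sD_i\sD_j^*-\sD_j^*\sD_i=A_{ij}.
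\]
Likewise $\partial_i\partial_j^*-\partial_j^*\partial_i=H_{ij}$, so smooth compactly supported vector fields obey
\begin{equation}\label{eq:Bochner}
\E[\partial_i^*\xi_i\,\partial_j^*\eta_j]=\E[\partial_j\xi_i\,\partial_i\eta_j]+\E\langle H\xi,\eta\rangle .
\end{equation}
For $u\in C_c^\infty(\R^d)$, with subscripts on $u$ denoting $x$-derivatives, define
\[
S=A\,\nabla^2u\,A,\qquad v_i=\partial_j^*S_{ij},\qquad\mathcal Pu=\partial_i^*v_i .
\]

\begin{lemma}\label{lem:tensor}
We have $\E(\mathcal Pu)^2\ge\E\langle Hv,v\rangle+\E[H:SA^{-1}S]$.
\end{lemma}

\begin{proof}
For tensors of equal order, let $(\cdot,\cdot)_A$ be the inner product that contracts each pair of indices with $A^{-1}$, and let $|\cdot|_A$ be its norm. We have $v_i=\sD_a^*\sD_iu_a=\sD_i(\sD_a^*u_a-u)$. Hence $N_{ij}:=\sD_jv_i$ is symmetric, and the commutation rule gives
\begin{equation}\label{eq:N}
N_{ij}=S_{ij}+\sD_a^*(\sD_i\sD_ju_a).
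\end{equation}
Since $\partial_jv_i=(NA^{-1})_{ij}$, identity \eqref{eq:Bochner} with $\xi=\eta=v$ reads
\begin{equation}\label{eq:t1}
\E(\mathcal Pu)^2=\E|N|_A^2+\E\langle Hv,v\rangle .
\end{equation}
Introduce the tensors
\[
\Theta_{ijk}=A_{ia}A_{jb}A_{kl}u_{abl},\qquad
B_{ijk}=A_{ka}\sD_i\sD_ju_a=\Theta_{ijk}+(\sD_iA_{jb})u_{ba}A_{ak},\qquad B'_{ijk}=B_{kji}.
\]
The product rule and the symmetry of $\sD A$ give $\sD_jS_{ik}=(B+B'-\Theta)_{ijk}$.

Apply \eqref{eq:Bochner} with $\xi_i=S_{ia}$ and $\eta_j=\sD_ju_a$, and sum over $a$. The left-hand side is $\E[v_a\,\sD_b^*u_{ab}]=\E[N_{ab}u_{ab}]=\E(N,S)_A$. Therefore
\begin{equation}\label{eq:t2}
\E(N,S)_A=\E(B+B'-\Theta,B)_A+\E[H:SA^{-1}S].
\end{equation}
On the other hand, \eqref{eq:N} gives
\begin{equation}\label{eq:t3}
\E(N-S,S)_A=\E[\sD_i\sD_ju_a\;\sD_au_{ij}]=\E(B,\Theta)_A .
\end{equation}
Now $|N|_A^2=|N-S|_A^2+(N-S,S)_A+(N,S)_A$ and $|B'|_A=|B|_A$. Inserting \eqref{eq:t2} and \eqref{eq:t3}, we find
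\[
\E|N|_A^2=\E|N-S|_A^2+\tfrac12\E|B+B'|_A^2+\E[H:SA^{-1}S].
\]
Together with \eqref{eq:t1}, this proves the claim.
\end{proof}

\begin{lemma}\label{lem:dense}
The closure of $\{\mathcal Pu:u\in C_c^\infty\}$ in $L^2(\mu)$ is the orthogonal complement of the affine functions.
\end{lemma}

\begin{proof}
See Appendix \ref{app:dense}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:var}]
We have $\nabla G=\sum_mb_m(H_mx+\nabla U_m)$. Integrating by parts once, and once more in the terms containing $\nabla U_m$, gives
\[
\E[G\,\mathcal Pu]=\sum_mb_m\,\E\big[\langle H_mx,v\rangle+H_m:S\big].
\]
Since $H_m\succeq0$, we have $|H_m:S|^2\le(H_m:A)(H_m:SA^{-1}S)$. The Cauchy--Schwarz inequality, the identity $\sum_mH_m=H$ and Lemma \ref{lem:tensor} yield
\[
\big(\E[G\,\mathcal Pu]\big)^2\le\Big(\sum_mb_m^2\,\E\big[\langle H_mx,x\rangle+H_m:A\big]\Big)\,\E(\mathcal Pu)^2 .
\]
As $A$ and $H_m$ are bounded, $\E[H_m:A]=\E[\sD_i\partial_iU_m]=\E\langle x,\nabla U_m\rangle$. Lemma \ref{lem:dense} concludes the proof.
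\end{proof}

\subsection{From the variance inequality to convex bodies}

\begin{proof}[Proof of Theorem \ref{thm:BM}]
Let $U_0,\dots,U_n$ be smooth convex functions with bounded Hessians, with $U_0$ strongly convex. Put
\[
\Psi(\lambda,\theta)=\ln\int\exp\Big(\langle\theta,x\rangle-\sum_mU_m(e^{\lambda b_m}x)\Big)\dd x,\qquad\Phi(\lambda)=\min_\theta\Psi(\lambda,\theta).
\]
We claim that $\Phi$ is concave. The function $\Psi(\lambda,\cdot)$ is coercive with positive definite Hessian, so its minimiser is unique and smooth in $\lambda$. At the minimiser, the normalised integrand is a centred density $\mu$. After absorbing the dilations into the $U_m$, it suffices to differentiate at $\lambda=0$. With $G$ as in Proposition \ref{prop:var},
\[
\Phi''(0)=\Var G-\Cov(G,x)^T\Cov(\mu)^{-1}\Cov(G,x)-\sum_mb_m^2\,\E\big[\langle H_mx,x\rangle+\langle x,\nabla U_m\rangle\big].
\]
The first two terms together equal $\inf_\ell\E(G-\ell)^2$. Hence $\Phi''(0)\le0$.

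Next, fix unit vectors $y_1,\dots,y_n$ that positively span $\R^d$. Let $C_\lambda$ be the bounded polytope obtained by keeping only the constraints $y=y_m$ in the definition of $[K_0,K_1]_\lambda$. Choose a smooth convex function $\psi\ge0$ with bounded second derivative that vanishes exactly on $(-\infty,1]$. Apply the claim to
\[
U_0=|x|^2/j,\quad b_0=0,\qquad U_m=j\,\psi\Big(\frac{\langle y_m,x\rangle}{h_{K_0}(y_m)}\Big),\quad b_m=\ln\frac{h_{K_0}(y_m)}{h_{K_1}(y_m)} .
\]
As $j\to\infty$, dominated convergence gives $\Psi(\lambda,\theta)\to\ln\int_{C_\lambda}e^{\langle\theta,x\rangle}\dd x$. These functions are convex in $\theta$, and the limit is coercive because $0\in\inter C_\lambda$. Hence their minima converge, and $\lambda\mapsto\cH(C_\lambda)$ is concave. Since $C_0\supset K_0$ and $C_1\supset K_1$,
\[
\cH(C_\lambda)\ge(1-\lambda)\cH(K_0)+\lambda\cH(K_1).
\]
Finally, let the set of directions increase to a dense subset of the sphere. Then $C_\lambda$ decreases to $[K_0,K_1]_\lambda$. Exchanging two infima shows that $\cH(C_\lambda)$ decreases to $\cH([K_0,K_1]_\lambda)$.
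\end{proof}

\begin{corollary}[The competitors]\label{cor:comp}
Let $K=-K$ and $x\in\inter K$. With $K_x$ from \eqref{eq:Kx}, put $V_x=\frac12\|\cdot\|_{K_x}^2$ and $\nu_x=Z_x^{-1}e^{-V_x}$. Then
\[
V^*(y)-V_x^*(y)\ge\tfrac12\langle y,x\rangle^2,\qquad\KL(\nu_x\|\pi)\le\ln(Z/Z_x)\le I_K(x).
\]
\end{corollary}

\begin{proof}
Since $h_{K-x}(y)h_{K+x}(y)=h_K(y)^2-\langle y,x\rangle^2$, we have $K_x=[K-x,K+x]_{1/2}$ and $h_{K_x}(y)^2\le h_K(y)^2-\langle y,x\rangle^2$. This is the first claim. Also $K_x\subset K$, so $V_x\ge V$ and $\KL(\nu_x\|\pi)\le\ln(Z/Z_x)$. As $I_K$ is even, Theorem \ref{thm:BM} and \eqref{eq:translate} give $\ln\vol K_x\ge\cH(K_x)\ge\ln\vol K-I_K(x)$.
\end{proof}

\subsection{The reverse Cram\'er--Rao inequality}

\begin{proof}[Proof of Theorem \ref{thm:CR} i)]
The lower bound follows from $\E_\pi[q\otimes\nabla V]=I_d$ and the Cauchy--Schwarz inequality. For the upper bound, let $x\in\inter K$ and $K'=[K,K-x]_\lambda$. By Theorem \ref{thm:BM}, \eqref{eq:translate} and \eqref{eq:Mink},
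\[
e^{-\lambda I_K(x)/d}\le(\vol K'/\vol K)^{1/d}\le\E(1-\langle Y_K,x\rangle)^\lambda .
\]
Both ends equal $1$ at $\lambda=0$. Comparing their derivatives there gives
\begin{equation}\label{eq:global}
I_K(x)\ge-d\,\E\ln(1-\langle Y_K,x\rangle).
\end{equation}
Expanding at $x=0$ and using $\E Y_K=0$, we obtain
\begin{equation}\label{eq:weak}
d\,\E[Y_K\otimes Y_K]\preceq\Sigma_K^{-1}.
\end{equation}

To sharpen the constant, let $m=d+n$ and apply \eqref{eq:weak} to the centred translate of
\[
\widehat K=\Big\{(x,s)\in\R^d\times\R_{\ge0}^n:\|x\|_K+\sum_is_i\le1\Big\}\subset\R^m .
\]
Under the uniform law on $\widehat K$, the variable $\beta=1-\sum_is_i$ has the $\mathrm{Beta}(d+1,n)$ law, and $x$ is uniform on $\beta K$ given $s$. The covariance is thus block diagonal, with $x$-block $\frac{(d+1)(d+2)}{(m+1)(m+2)}\Sigma_K$.

Seen from the point $(0,0)$, the constraints $\langle y,x\rangle+\sum_is_i\le1$ with $h_K(y)=1$ carry all of the cone volume, and $y$ is distributed as $Y_K$. Moving the origin to the centroid multiplies the slack of each of them by $\E\beta=\frac{d+1}{m+1}$. Their cone volumes are multiplied by this factor, and their normalised normals are divided by it. The other normals have no $x$-component. The $x$-block of \eqref{eq:weak} for $\widehat K$ therefore reads
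\[
m\,\frac{m+1}{d+1}\,\E[Y_K\otimes Y_K]\preceq\frac{(m+1)(m+2)}{(d+1)(d+2)}\,\Sigma_K^{-1}.
\]
Letting $n\to\infty$ gives $(d+2)\E[Y_K\otimes Y_K]\preceq\Sigma_K^{-1}$. By \eqref{eq:polar}, this is \eqref{eq:CR}.

For a simplex, each value $y$ of $Y_K$ satisfies $\langle y,x\rangle=1-(d+1)\lambda_i(x)$ for a barycentric coordinate $\lambda_i$. Hence $\langle y,\Sigma_Ky\rangle=d/(d+2)$ and $\Tr(J\Cov(\pi))=d^2$, which forces equality.
\end{proof}

\section{The Fenchel game with a learned mass matrix}\label{sec:game}

From now on, $K$ is symmetric. We measure how much too heavy a mass matrix is by comparing it with $I_K$.

\begin{definition}
The \emph{defect} of $M\succeq0$ is $\Delta(M)=\sup_{x\in\inter K}\big(\langle x,Mx\rangle-3I_K(x)\big)$.
\end{definition}

The defect is convex in $M$, and $0\le\Delta(M)\le\max_{x\in K}\langle x,Mx\rangle$.

\subsection{Regret with a surplus}

\begin{proposition}\label{prop:regret}
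Under Assumption \ref{ass}, let $(Q_t,P_t)$ solve \eqref{eq:UL} and write $F_t=\KL(\Law(Q_t)\|\pi)$. For every $x\in\inter K$,
\begin{equation}\label{eq:regret}
T^2F_T+\int_\tau^T\E\langle\nabla V(Q_t),x\rangle^2\,t\dd t\le\tau^2F_\tau+2\cW_M^2(\Law(Q_\tau),\nu_x)+(T^2-\tau^2)I_K(x).
\end{equation}
\end{proposition}

The case $x=0$ is \eqref{eq:BN}. The statement is invariant under linear changes of coordinates, so we take $M=I_d$. Let
\[
\kappa_t=\E\,\KL\big(\Law(P_t|Q_t)\,\|\,\cN(0,I_d)\big).
\]
Then $F_t+\kappa_t$ is the KL divergence of the joint law from equilibrium, and $\kappa_\tau=0$.

\begin{lemma}\label{lem:diss}
The function $t\mapsto F_t+\kappa_t+\int_\tau^t\frac6s\kappa_s\dd s$ is non-increasing.
\end{lemma}

\begin{proof}
See Appendix \ref{app:diss}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regret}]
Lemma \ref{lem:diss} and the product rule give
\begin{equation}\label{eq:energy}
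T^2(F_T+\kappa_T)-\tau^2F_\tau\le\int_\tau^T2t\,(F_t-2\kappa_t)\dd t .
\end{equation}

\emph{Step 1: mollification.}
Let $\xi\sim\cN(0,I_d)$ be independent of the process, and let $\varepsilon\in(0,1)$. Denote by $\varrho_t$ the density of $Q_t^\varepsilon=Q_t+\varepsilon\xi$. Let $w_t(q)$ and $C_t(q)$ be the mean and covariance of $P_t$ given $Q_t^\varepsilon=q$. By It\^o's formula, $\varrho>0$ and $w$ are $C^1$ in $(t,q)$, the continuity equation $\partial_t\varrho+\nabla\cdot(\varrho w)=0$ holds, and
\begin{equation}\label{eq:acc}
a_t:=\partial_tw_t+(w_t\cdot\nabla)w_t=-\frac{\nabla\cdot(\varrho_tC_t)}{\varrho_t}-\E[\nabla V(Q_t)\,|\,Q_t^\varepsilon=\cdot\,]-\frac3tw_t .
\end{equation}
The first term on the right equals $\varepsilon^{-1}\E[(P_t-w_t)\langle P_t-w_t,\xi\rangle\,|\,Q_t^\varepsilon=\cdot\,]$. Since all moments are bounded, $w_t$, $C_t$ and $a_t$ are bounded in $L^2(\varrho_t)$, uniformly in $t$.

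By \cite[Proposition 8.1.8]{AGS}, the equation $\dot X_t=w_t(X_t)$ with $X_\tau\sim\varrho_\tau$ almost surely has a solution on $[\tau,T]$, and $X_t\sim\varrho_t$. Moreover $\ddot X_t=a_t(X_t)$, so $X\in H^2([\tau,T];L^2)$.

\emph{Step 2: second variation.}
Let $r_t$ be the Brenier map from $\varrho_t$ to $\nu_x$, and put $D(t)=\frac12\cW_{I_d}^2(\varrho_t,\nu_x)$. This function is Lipschitz. For fixed $t$, it is bounded above by $s\mapsto\frac12\E|X_s-r_t(X_t)|^2$, with equality at $s=t$. Hence, wherever $D$ is differentiable,
\begin{equation}\label{eq:D1}
D'(t)=\int\langle w_t,q-r_t\rangle\dd\varrho_t .
\end{equation}
The same comparison gives
\begin{equation}\label{eq:D2}
\frac{D(t+h)-2D(t)+D(t-h)}{h^2}\le\int\big(|w_t|^2+\langle a_t,q-r_t\rangle\big)\dd\varrho_t+\omega_h(t).
\end{equation}
Here $\omega_h(t)$ is a constant multiple of $h+h^{-1}\int_{-h}^h\|\ddot X_{t+s}-\ddot X_t\|_{L^2}\dd s$, which tends to zero in $L^1_{\mathrm{loc}}(\tau,T)$ as $h\to0$.

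\emph{Step 3: the entropic term.}
The distributional derivative of $r_t$ is a positive semidefinite measure that dominates the Alexandrov derivative $\nabla r_t$. Integrate by parts against a cutoff at radius $R$. The error is $O(R^{-1}\int|C_t||q-r_t|\dd\varrho_t)$, which vanishes as $R\to\infty$. We obtain
\[
-\int\langle\nabla\cdot(\varrho_tC_t),q-r_t\rangle\dd q\le\int(\Tr C_t-C_t:\nabla r_t)\dd\varrho_t .
\]
Gaussians maximise entropy for a given covariance. Together with data processing, this gives
\begin{equation}\label{eq:gauss}
\int|w_t|^2\dd\varrho_t\le\int\big(|w_t|^2+\Tr C_t-d-\ln\det C_t\big)\dd\varrho_t\le2\kappa_t .
\end{equation}
The inequality $s\ge1+\ln s$, applied to eigenvalues, gives $C_t:\nabla r_t\ge d+\ln\det C_t+\ln\det\nabla r_t$. The Monge--Amp\`ere equation \cite{McC} gives $\int\ln\det\nabla r_t\dd\varrho_t=\Ent(\varrho_t)-\Ent(\nu_x)$. Therefore
\begin{equation}\label{eq:stress}
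\int|w_t|^2\dd\varrho_t-\int\langle\nabla\cdot(\varrho_tC_t),q-r_t\rangle\dd q\le2\kappa_t-\Ent(\varrho_t)+\Ent(\nu_x).
\end{equation}

\emph{Step 4: the change of payoff.}
Write $Y_t=\nabla V(Q_t)$ and $R_t=r_t(Q_t^\varepsilon)\sim\nu_x$. We have $\langle Y_t,Q_t\rangle=V(Q_t)+V^*(Y_t)$ and $\langle Y_t,R_t\rangle\le V_x(R_t)+V_x^*(Y_t)$. Since $\E\langle Y_t,\xi\rangle=0$, Corollary \ref{cor:comp} yields
\begin{equation}\label{eq:payoff}
-\E\langle Y_t,Q_t^\varepsilon-R_t\rangle\le-\E V(Q_t)+\int V_x\dd\nu_x-\tfrac12\E\langle Y_t,x\rangle^2 .
\end{equation}
Now $\Ent(\nu_x)+\int V_x\dd\nu_x=-\ln Z_x$ and $\Ent(\Law Q_t)+\E V(Q_t)=F_t-\ln Z$. Combining \eqref{eq:acc}--\eqref{eq:payoff} with $\ln(Z/Z_x)\le I_K(x)$, we obtain, in the sense of distributions,
\begin{equation}\label{eq:EVI}
D''+\frac3tD'\le2\kappa_t-F_t+I_K(x)-\tfrac12\E\langle Y_t,x\rangle^2+e_\varepsilon(t),
\end{equation}
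where $e_\varepsilon(t)=\Ent(\Law Q_t)-\Ent(\varrho_t)\ge0$.

\emph{Step 5: integration.}
Multiply \eqref{eq:EVI} by $2t$, so that its left-hand side becomes $(2tD'+4D)'$. The map $t\mapsto\dot X_t$ is continuous in $L^2$, and $\dot X_\tau=0$. Hence \eqref{eq:D1} and \eqref{eq:gauss} give $D'(\tau+)=0$ and $|D'(T-)|\le2\sqrt{\kappa_TD(T)}$. In particular,
\[
T^2\kappa_T+2TD'(T-)+4D(T)\ge0 .
\]
Integrating and adding \eqref{eq:energy}, we arrive at
\[
T^2F_T+\int_\tau^T\E\langle Y_t,x\rangle^2\,t\dd t\le\tau^2F_\tau+4D(\tau)+(T^2-\tau^2)I_K(x)+\int_\tau^T2t\,e_\varepsilon(t)\dd t .
\]
The bounds on $F_t$ and on second moments make $e_\varepsilon$ uniformly bounded. Lower semicontinuity of the entropy gives $e_\varepsilon(t)\to0$ as $\varepsilon\to0$. Also $4D(\tau)\to2\cW_{I_d}^2(\Law(Q_\tau),\nu_x)$, and \eqref{eq:regret} follows.
\end{proof}

\subsection{From the defect to a transport inequality}

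\begin{proposition}\label{prop:transport}
Let $M\succ0$ satisfy $\max_{x\in K}\langle x,Mx\rangle\le2d$. Then
\begin{equation}\label{eq:laplace}
\Lambda(\theta):=\ln\int e^{\langle\theta,q\rangle}\dd\pi\le\Delta(M)+6d\,\langle\theta,M^{-1}\theta\rangle .
\end{equation}
Moreover, there is a universal constant $C_1$ such that all probability measures $\rho,\rho'$ satisfy
\begin{equation}\label{eq:transport}
\cW_M^2(\rho,\rho')\le C_1d\,\big(\KL(\rho\|\pi)+\KL(\rho'\|\pi)+\Delta(M)\big).
\end{equation}
\end{proposition}

\begin{proof}
Take $M=I_d$ and write $\Delta=\Delta(M)$. Conjugating the inequality $I_K(x)\ge(|x|^2-\Delta)/3$ gives $\Lambda_K(\theta)\le\Delta+\frac34|\theta|^2$. We also have $\Lambda_K(\theta)\le\sqrt{2d}\,|\theta|$. Recall that $\chi X_K\sim\pi$. If $|\theta|^2\le\frac13$, the first bound gives
\[
\Lambda(\theta)\le\Delta-\tfrac{d+2}{2}\ln\big(1-\tfrac32|\theta|^2\big)\le\Delta+\tfrac32(d+2)|\theta|^2 .
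\]
If $|\theta|^2>\frac13$, the second bound and Gaussian concentration of $\chi$ give
\[
\Lambda(\theta)\le\sqrt{2d(d+2)}\,|\theta|+d|\theta|^2\le(\sqrt{18}+1)\,d|\theta|^2 .
\]
This proves \eqref{eq:laplace}.

We remove the defect by a tilt. Let $\theta_0$ maximise $\Lambda(\theta)-12d|\theta|^2$. The maximum is nonnegative, so \eqref{eq:laplace} gives $6d|\theta_0|^2\le\Delta$ and $\Lambda(\pm\theta_0)\le2\Delta$. Maximality also implies
\[
\Lambda(\theta_0+\theta)-\Lambda(\theta_0)-\langle\nabla\Lambda(\theta_0),\theta\rangle\le12d|\theta|^2\qquad\text{for all }\theta .
\]
Thus the centred translate of the log-concave measure $\pi_0\propto e^{\langle\theta_0,q\rangle}\pi$ satisfies the hypothesis of Theorem \ref{thm:lsi} with $a=12d$. Consequently $\cW_{I_d}^2(\rho,\pi_0)\le24C_0d\KL(\rho\|\pi_0)$. By the variational formula for the KL divergence,
\[
\KL(\rho\|\pi_0)=\KL(\rho\|\pi)-\int\langle\theta_0,q\rangle\dd\rho+\Lambda(\theta_0)\le2\KL(\rho\|\pi)+\Lambda(-\theta_0)+\Lambda(\theta_0)\le2\KL(\rho\|\pi)+4\Delta .
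\]
The same holds for $\rho'$, and the triangle inequality gives \eqref{eq:transport}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:CR} ii)]
The law of $Y_K$ is symmetric, so \eqref{eq:global} gives
\[
I_K(x)\ge-\tfrac d2\,\E\ln(1-\langle Y_K,x\rangle^2)\ge\tfrac12\langle x,Jx\rangle .
\]
Hence $\Lambda_K(\theta)\le\frac12\langle\theta,J^{-1}\theta\rangle$ and $\Delta(J)=0$. Also $\langle x,Jx\rangle\le d$ on $K$, so \eqref{eq:laplace} holds with $M=J$. Theorem \ref{thm:lsi} gives both claims.
\end{proof}

\subsection{Overall convergence result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $L^2=128C_1$. For $x\in K$, we have $\langle\nabla V(q),x\rangle^2\le2V(q)$. Hence every $J_k$ lies in the compact convex set
\[
\mathcal J=\{J'\succeq0:\langle x,J'x\rangle\le d\ \text{for all }x\in K\}.
\]

i) Given $J'\in\mathcal J$, run an epoch from $\rho_{k-1}$ with mass matrix $\frac12(M_{k-1}+J')$ and record the matrix in \eqref{eq:epoch}. This maps $\mathcal J$ into itself. The map is continuous, because the integrand in \eqref{eq:epoch} is bounded and continuous. Brouwer's theorem provides a fixed point.

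ii) Write $f_k=\KL(\rho_k\|\pi)$ and $E_k=f_{k-1}+\Delta(M_k)$. By \eqref{eq:mono}, $f_k$ is non-increasing, which proves \eqref{eq:main} for $k\le k_0$. Under either rule,
\[
\max_{x\in K}\langle x,M_kx\rangle\le d+2^{-k}\max_{x\in K}\langle x,M_0x\rangle\le2d,\qquad k\ge k_0 .
\]
Let $k\ge k_0$ and $x\in\inter K$. By Proposition \ref{prop:transport} and Corollary \ref{cor:comp},
\[
2\cW_{M_k}^2(\rho_{k-1},\nu_x)\le\frac{T^2}{64}\big(E_k+I_K(x)\big).
\]
The integral in \eqref{eq:regret} is at least $\frac12(T^2-\tau^2)\langle x,J_kx\rangle$. Dividing \eqref{eq:regret} by $T^2$ and using $\tau^2=T^2/64$, we get
\[
f_k+\frac{63}{128}\langle x,J_kx\rangle\le\frac{E_k}{32}+I_K(x).
\]
Taking first $x=0$ and then the supremum over $x$ gives
\begin{equation}\label{eq:contract}
f_k\le\frac{E_k}{32},\qquad\Delta(J_k)\le\frac{E_k}{15}.
\end{equation}
Since the defect is convex, the explicit and the implicit rule give, respectively,
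\[
E_{k+1}\le\Big(\frac1{32}+\frac12+\frac1{30}\Big)E_k,\qquad
E_{k+1}\le\Big(\frac1{32}+\frac12\Big)E_k+\frac1{30}E_{k+1}.
\]
In both cases $E_{k+1}\le\frac35E_k$. As $E_{k_0}\le f_0+2d$, the first bound in \eqref{eq:contract} yields \eqref{eq:main}.

iii) The implicit rule implies $J_k\preceq2M_k$, and so $\Tr(M_k^{-1}J_k)\le2d$. Since $\int e^{V/2}\dd\pi=2^{d/2}$, the variational formula and \eqref{eq:mono} give $\E V(Q_t)\le2f_{k-1}+d\ln2$. Hence $\E[1+2V(Q_t)/d]\le4(1+f_{k-1}/d)$. By the Cauchy--Schwarz inequality, the square of the left-hand side of \eqref{eq:impulse} is at most
\[
\frac{T^2-\tau^2}{2}\Tr(M_k^{-1}J_k)\int_\tau^T\E\Big[1+\frac{2V(Q_t)}{d}\Big]\frac{\dd t}{t}\le4\ln8\cdot T^2(d+f_{k-1})\le9L^2d\,(d+f_{k-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cold}]
We have $|q|^2/(2R^2)\le V(q)\le|q|^2/(2r^2)$. Hence $\int V\dd\rho_0\le d/2$ and $Z\le(2\pi R^2)^{d/2}$, which give $\KL(\rho_0\|\pi)\le d\ln(R/r)$. Also $k_0\le\lceil\log_2(1+R^2/r^2)\rceil$. The claim follows from \eqref{eq:main}.
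\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:moment}}\label{app:moment}

Restrict $\mu$ to the ball of radius $n$, normalise and recentre, and call the result $\mu_n$. By \cite{Kla}, there is a smooth convex $\varphi_n$ on $\R^d$, with bounded Hessian, whose gradient pushes $e^{-\varphi_n}$ forward to $\mu_n$. Translate it so that $e^{-\varphi_n}$ is centred. Let $\ell_n$ be the Lipschitz constant of $\nabla\varphi_n$. This map is the Brenier map from a measure with $\ell_n$-smooth potential to a $c$-strongly log-concave measure. Caffarelli's contraction theorem \cite{Caf} gives $\ell_n\le\sqrt{\ell_n/c}$, so $\ell_n\le1/c$.

Let $\Sigma_n$ be the covariance of $e^{-\varphi_n}$. The Cram\'er--Rao inequality gives $\Sigma_n\succeq\Cov(\mu_n)^{-1}$. Isotropic log-concave densities on $\R^d$ have a common exponential envelope and are unimodal on lines. Therefore
\[
\int|\langle\theta,x\rangle|\dd\mu_n=\int|\partial_\theta e^{-\varphi_n}|\dd z\le C_d\,|\Sigma_n^{-1/2}\theta| .
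\]
So the $\Sigma_n$ are bounded above and below. The densities $e^{-\varphi_n}$ then have a common exponential envelope and a common positive lower bound near $0$. Along a subsequence, $\varphi_n\to\varphi$ in $C^1_{\mathrm{loc}}$. The map $\nabla\varphi$ is $c^{-1}$-Lipschitz and pushes $e^{-\varphi}$ forward to $\mu$.

A Brenier map between two positive, locally H\"older densities on $\R^d$ is a $C^{1,\alpha}_{\mathrm{loc}}$ diffeomorphism \cite{CEF}. Schauder estimates for $\det\nabla^2\varphi=e^{U(\nabla\varphi)-\varphi}$ then show that $\varphi$ is smooth.\qed

\subsection{Proof of Lemma \ref{lem:dense}}\label{app:dense}

For smooth $g$, we have $\E[g\,\mathcal Pu]=\E\Tr(A\nabla^2g\,A\nabla^2u)$, which vanishes if $g$ is affine. Conversely, let $g\in L^2(\mu)$ be orthogonal to every $\mathcal Pu$. The operator $\mathcal P$ is elliptic, formally self-adjoint and has smooth coefficients, so $g$ is smooth. We must show that it is affine.

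Let $\zeta(x)=\zeta_0(x/R)$ with $R\ge1$, where $0\le\zeta_0\le1$ is smooth, equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Put
\[
\alpha^2=\E\big[\zeta^4\Tr(A\nabla^2g\,A\nabla^2g)\big],\qquad\beta^2=\E\big[\zeta^2\langle A\nabla g,\nabla g\rangle\big].
\]
Constants below may depend on $g$ and $\mu$, but not on $R$. Taking $u=\zeta^4g$ and using that $A$ is bounded, we find $\alpha^2\le C\alpha(\beta R^{-1}+R^{-2})$.

The operator $\mathcal L=A:\nabla^2-x\cdot\nabla=-\partial_i^*A_{ij}\partial_j$ is symmetric in $L^2(\mu)$, and
\[
\tfrac12\mathcal L(g^2)=\langle A\nabla g,\nabla g\rangle+g\,A:\nabla^2g-\tfrac12x\cdot\nabla(g^2).
\]Multiplying by $\zeta^2$ and integrating gives
\[
\beta^2=\tfrac12\E[g^2\mathcal L(\zeta^2)]-\E[\zeta^2g\,A:\nabla^2g]+\tfrac12\E[g^2\partial_i^*(\zeta^2x_i)]
\le C+C\alpha+C\,\E\big[g^2|x|^2\mathbf 1_{|x|\le2R}\big].
\]
Here we used that $\mathcal L(\zeta^2)$ is bounded uniformly in $R$ and that $\nabla U$ grows at most linearly. By dominated convergence, the last term is $o(R^2)$. Hence $\alpha^2\le C\alpha R^{-2}+o(1)$, and $\alpha\to0$ as $R\to\infty$. Therefore $\nabla^2g=0$.\qed

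\subsection{Proof of Lemma \ref{lem:diss}}\label{app:diss}

Partition $[s,t]$ into intervals $[t_{i-1},t_i]$, and put $\Gamma_i=3\ln(t_i/t_{i-1})$. Starting from $\Law(Q_s,P_s)$, apply on each interval the Hamiltonian flow, followed by the Ornstein--Uhlenbeck semigroup in the velocity for time $\Gamma_i$.

The first step preserves the joint KL divergence. The second leaves the position unchanged and contracts the conditional KL divergence of the velocity by the factor $e^{-2\Gamma_i}$. If $\kappa^{(i)}$ denotes the conditional divergence after this step, the joint divergence drops by at least
\[
(e^{2\Gamma_i}-1)\kappa^{(i)}\ge2\Gamma_i\kappa^{(i)}.
\]
Since $\nabla V$ is globally Lipschitz, this splitting converges in law to \eqref{eq:UL} at every time as the mesh tends to zero. The joint divergence is weakly lower semicontinuous, and so is the conditional divergence $\KL(\Law(Q,P)\|\Law(Q)\otimes\cN(0,I_d))$. Summing over $i$ and applying Fatou's lemma gives
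\[
F_t+\kappa_t+\int_s^t\frac6u\kappa_u\dd u\le F_s+\kappa_s .
\]
This is the claim.\qed

\begin{thebibliography}{99}\small
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.
\bibitem{BN} A. Borkowski and N. N\"usken. The Fenchel game of underdamped Langevin dynamics: insights into accelerated convergence. arXiv:2609.07812, 2026.
\bibitem{BLYZ} K. J. B\"or\"oczky, E. Lutwak, D. Yang and G. Zhang. The log-Brunn--Minkowski inequality. \emph{Adv. Math.} 231, 2012.
\bibitem{Caf} L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.
\bibitem{CEF} D. Cordero-Erausquin and A. Figalli. Regularity of monotone transport maps between unbounded domains. \emph{Discrete Contin. Dyn. Syst.} 39, 2019.
\bibitem{CFM} D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} 214, 2004.
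\bibitem{CEK} D. Cordero-Erausquin and B. Klartag. Moment measures. \emph{J. Funct. Anal.} 268, 2015.
\bibitem{DHS} J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.} 12, 2011.
\bibitem{Fat} M. Fathi. Stein kernels and moment maps. \emph{Ann. Probab.} 47, 2019.
\bibitem{GHLS} A. Garbuno-Inigo, F. Hoffmann, W. Li and A. M. Stuart. Interacting Langevin diffusions: gradient structure and ensemble Kalman sampler. \emph{SIAM J. Appl. Dyn. Syst.} 19, 2020.
\bibitem{GNR} A. Garbuno-Inigo, N. N\"usken and S. Reich. Affine invariant interacting Langevin dynamics for Bayesian inference. \emph{SIAM J. Appl. Dyn. Syst.} 19, 2020.
\bibitem{HAK} E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Mach. Learn.} 69, 2007.
\bibitem{HL} J. Hofgard and M. Lindsey. Efficient mass matrix estimation with Gaussian cooling. arXiv:2610.04806, 2026.
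\bibitem{Kla} B. Klartag. Logarithmically-concave moment measures I. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, Springer, 2014.
\bibitem{LiLu} B. Li and J. Lu. Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics. arXiv:2605.25083, 2026.
\bibitem{LPST} Y. P. Liu, R. Peng, A. Stepin and C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.
\bibitem{Lu} J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.
\bibitem{LYZ} E. Lutwak, D. Yang and G. Zhang. The Cramer--Rao inequality for star bodies. \emph{Duke Math. J.} 112, 2002.
\bibitem{McC} R. J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.
\bibitem{MSWW} S. Mitra, V. Srinivasan, X. Wang and A. Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902, 2026.
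\bibitem{Mon} P. Monmarch\'e. Nesterov acceleration for the Wasserstein minimization of displacement-convex free energies. arXiv:2605.13186, 2026.
\bibitem{MW} P. Monmarch\'e and L. Wang. On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. arXiv:2606.26086, 2026.
\bibitem{OAlsi} OpenAI. A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures. Preprint, \texttt{github.com/openai/math}, September 2026.
\bibitem{OAbm} OpenAI. Preprint on the logarithmic Brunn--Minkowski conjecture, 2026. Cited from memory.
\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem{Sch} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. 2nd ed., Cambridge University Press, 2014.
\bibitem{Tit} M. K. Titsias. Optimal preconditioning and Fisher adaptive Langevin sampling. \emph{Advances in Neural Information Processing Systems} 36, 2023.
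\end{thebibliography}

\end{document}
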